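\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\edim}{\operatorname{edim}}
\newcommand{\nm}[1]{\Vert #1 \Vert}
\newcommand{\IP}[2]{\langle #1 , #2 \rangle}

\begin{document}

\title{Polyhedral Surrogates of Nearly Optimal Dimension for\\
Sparse Multilabel Prediction and High-Cost Abstention}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far a large label space can be compressed by a convex surrogate loss with no change in the Bayes risk. There are $n$ labels, of which at most $s$ are correct. The learner pays $\theta \le 1/2$ for each label that it lists and $1$ for each correct label that it misses. This covers the multilabel Hamming loss, set-valued classification, and classification with abstention cost $1-\theta$. With $k = s/\theta$, we show that the embedding dimension of this loss is $\Omega(k \ln (n/k))$ and $O(k \ln^2(n/k))$, uniformly in the parameters. When $n$ is large in terms of $k$, the gap shrinks to a factor $O(\ln \ln k)$. For the Hamming loss it disappears, and the dimension is $\Theta(s \ln(n/s))$. With a randomized link, our surrogates bound the target excess risk with constant $1+\epsilon$ and no additive error, for every distribution. Gaussian and low-coherence label codes lead to dimensions that are quadratic in $1/\theta$. The linear dependence comes from a null space property in which each coordinate has its own null vector, and from two constructions of matrices with this property. As a by-product, we determine the exponential growth rate of antipodal sets of rank $r$ up to a factor $O(\ln \ln r)$.
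\end{abstract}

\section{Introduction}\label{sec:intro}

Surrogate risk minimization replaces a discrete loss by a convex loss on $\R^d$. The learner fits $d$ real-valued functions and converts their values into a discrete prediction. When there are many labels, one would like $d$ to be far smaller than their number. The problem studied here has labels $[n] = \{1,\ldots,n\}$. The outcome is a set $Y$ of at most $s$ labels, the report is a set $R$ of at most $b$ labels, and the loss is
\begin{equation}\label{eq:loss}
\ell(R,Y) = \theta |R| + |Y \setminus R| , \qquad 0 < \theta \le 1/2 .
\end{equation}
Up to scaling and a term that does not depend on $R$, three familiar losses have this form. The choice $s=b=1$ is multiclass classification with an option to abstain at cost $\alpha = 1-\theta$ \cite{Chow70,RTA18}. The choice $s=1$, $b=n$ is set-valued classification with a penalty on size \cite{SLW19}. The choice $\theta = 1/2$, $b=n$ is the Hamming loss for sparse multilabel prediction. Throughout, we write
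\[
k := s/\theta ,
\]
which bounds the number of labels that can be worth listing.

A standard way to design a consistent surrogate is to \emph{embed} the reports as points of $\R^d$ and interpolate the loss by a polyhedral convex function, as the hinge loss does for binary classification \cite{FFW19}. Finocchiaro, Frongillo and Waggoner \cite{FFW20} call the least possible $d$ the \emph{embedding dimension}, and use abstention as their test case. For $\alpha \le 1/2$, Ramaswamy, Tewari and Agarwal \cite{RTA18} give a consistent polyhedral surrogate of dimension $\lceil \log_2 n \rceil$. They leave the range $\alpha > 1/2$ open and suspect that it is fundamentally harder, because several labels can then pass the threshold at once. In that range, and for the other two losses above, the best published embeddings that we know have dimension linear in $n$. The general lower bounds of \cite{RA16,FFW21} examine the optimal reports near one distribution, and leave a wide gap.

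Another line of work compresses the labels with a measurement matrix from compressed sensing \cite{HKLZ09}, a matrix of low coherence \cite{ZS23}, or the vertices of a polytope \cite{NWKF24}. These methods reach small dimensions, but give up consistency for some distributions. Their guarantees either contain an additive error or assume low noise.

We show that such errors can be avoided for the loss \eqref{eq:loss}, with nearly the number of measurements used to recover $k$-sparse vectors. For $n \ge 64k$, the embedding dimension satisfies
\begin{equation}\label{eq:main}
c\, k \ln \frac nk \;\le\; \edim(\ell) \;\le\; C\, k \ln \frac nk \cdot \min\Big\{ \frac 1\theta ,\, \ln \frac nk \Big\} .
\end{equation}
Here and below, $c$ and $C$ denote positive absolute constants. If $n$ is large enough in terms of $k$, the minimum can be replaced by $\ln \ln (8k)$. For fixed $\theta$, the upper bound in \eqref{eq:main} needs only classical tools. The main difficulty is the dependence on $\theta$, for which those tools give $1/\theta^2$. Our bounds show that the true exponent is one. For example, with abstention cost $1 - n^{-1/2}$ the quadratic bound is vacuous, while the embedding dimension is $\sqrt n$ up to logarithmic factors.

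The paper is organized as follows. Section~\ref{sec:back} gives the definitions and shows what ordinary compressed sensing achieves. Section~\ref{sec:jnsp} introduces the joint null space property and proves that it yields an embedding with excess risk constant $1+\epsilon$. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:binary} constructs binary matrices that have the joint property and nearly meet the lower bound. Section~\ref{sec:large} gives a sharper construction for large $n$, assembles the main result (Theorem~\ref{thm:main}), and applies the construction to antipodal sets. Section~\ref{sec:disc} states what remains open.

\section{Background}\label{sec:back}

\subsection{Definition of the Embedding Dimension}

Fix integers $1 \le s,b \le n$. The outcome space $\Y$ is any family of subsets of $[n]$ of size at most $s$ that contains all subsets of size exactly $s$. For $x \in \R^n$ we write $x(S) = \sum_{w \in S} x_w$, and for a real number $a$ we write $a^+ = \max\{a,0\}$ and $a^- = \max\{-a,0\}$. The polytope
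\[
\X := \{ x \in [0,1]^n : \nm{x}_1 \le b \}
\]
is the convex hull of the indicator vectors of the reports. So each $x \in \X$ is the vector of inclusion probabilities of a randomized report, whose expected loss is
\[
\ell(x,Y) := \theta \nm{x}_1 + |Y| - x(Y) .
\]
For a distribution $P$ on $\Y$, let $\ell(x,P)$ denote the expected loss and $\ell^*(P)$ its minimum, the \textbf{Bayes risk}. We use the same notation for a surrogate $L : \R^d \times \Y \to \R_+$. The surrogate is \textbf{polyhedral} if each $L(\cdot,Y)$ is a maximum of finitely many affine functions.

\begin{definition}\label{def:embed}
(See \cite{FFW19,FFW20}.) A set of reports is \textbf{representative} if it contains an optimal report for every $P$. A polyhedral surrogate $L$ \textbf{embeds} $\ell$ if there is an injective map $\varphi$ from a representative set into $\R^d$ such that $L(\varphi(R),\cdot) = \ell(R,\cdot)$, and such that for every $P$, the point $\varphi(R)$ minimizes $L(\cdot,P)$ exactly when $R$ minimizes $\ell(\cdot,P)$. The least $d$ for which such an $L$ exists is the \textbf{embedding dimension} $\edim(\ell)$.
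\end{definition}

\begin{theorem}\label{thm:ffw}
(See \cite{FFW19}.) A polyhedral surrogate $L$ embeds $\ell$ if and only if $L^*(P) = \ell^*(P)$ for all $P$. In that case $L$ is calibrated for $\ell$ under some deterministic link.
\end{theorem}

We also want a quantitative guarantee.

\begin{definition}
A surrogate $L$ has \textbf{excess risk constant} $\rho$ if there is a link $\psi : \R^d \to \X$ such that
\begin{equation}\label{eq:excess}
\ell(\psi(u),P) - \ell^*(P) \le \rho \, [ L(u,P) - L^*(P) ] \qquad \text{for all } u \text{ and } P .
\end{equation}
\end{definition}

Averaging \eqref{eq:excess} over the features gives the same inequality between the excess risks of any learned function.

All of our surrogates have one form. Let $A \in \R^{d \times n}$ contain a row of ones, put $U = A\X$, and define
\begin{equation}\label{eq:sur}
L_A(u,Y) := \min \{ \ell(x,Y) : x \in \X ,\ Ax = u \} , \qquad u \in U .
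\end{equation}
This is the value of a linear program with right side $u$, so on $U$ it is a maximum of finitely many affine functions. To extend it to $\R^d$, add to that maximum $M$ times the $\ell_1$-distance from $u$ to $U$, where $M$ bounds the Lipschitz constants of all the affine functions. The extension is polyhedral, and moving $u$ to a nearest point of $U$ does not increase the loss for any $Y$. It is therefore enough to consider $u \in U$. Since $L_A(Ax,Y) \le \ell(x,Y)$, we always have
\begin{equation}\label{eq:easy}
L_A^*(P) \le \ell^*(P) .
\end{equation}
The reverse inequality can fail because the minimizer in \eqref{eq:sur} is allowed to depend on $Y$.

The next lemma is used to bound both kinds of excess risk.

\begin{lemma}\label{lem:gap}
Given $P$, let $p_w = P(w \in Y)$. Let $\mu$ be the larger of $\theta$ and the $b$-th largest entry of $p$, and let $q_w = \min\{p_w/\mu,1\}$. Then $\nm{q}_1 \le k$, and for all $\sigma \le b$ and $\beta \in [0,1]^n$,
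\begin{equation}\label{eq:gap}
\Delta(\sigma,\beta) := \theta \sigma + \nm{p}_1 - \IP{p}{\beta} - \ell^*(P) \;\ge\; \mu\, ( \sigma - \IP{q}{\beta} ) .
\end{equation}
\end{lemma}

\begin{proof}
We have $\nm{q}_1 \le \nm{p}_1/\mu \le s/\theta$. An optimal report consists of those among the $b$ most probable labels that have $p_w > \theta$. Hence $\ell^*(P) = \nm{p}_1 - (\mu-\theta) b - \sum_w (p_w-\mu)^+$. Substituting $p_w = (p_w-\mu)^+ + \mu q_w$ gives
\[
\Delta(\sigma,\beta) = (\mu-\theta)(b-\sigma) + \sum_w (p_w-\mu)^+ (1-\beta_w) + \mu (\sigma - \IP{q}{\beta}) ,
\]
and the first two terms are nonnegative.
\end{proof}

Note that $\Delta(\nm{x}_1,x)$ is the excess risk of the randomized report $x \in \X$.

\subsection{Tools from Compressed Sensing}

Let $\N(A)$ denote the null space of $A$. We use two classical existence results. The first restates the bound of Kashin, Garnaev and Gluskin on the Gelfand widths of the $\ell_1$-ball.

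\begin{theorem}\label{thm:kgg}
(See \cite{GG84} and \cite[Chapter 10]{FR13}.) For every $n$ and every real $\kappa \ge 1$, there is a matrix $G_\kappa$ with $n$ columns and at most $C \kappa \ln(e + n/\kappa)$ rows such that $\nm{h}_2 \le \nm{h}_1/\sqrt{\kappa}$ for all $h \in \N(G_\kappa)$.
\end{theorem}

The second concerns lossless expanders. We regard a right node of a bipartite graph as a set of labels and call it a \textbf{bucket}. Let $\Gamma(W)$ denote the collection of buckets that meet $W \subseteq [n]$.

\begin{theorem}\label{thm:exp}
(See \cite[Theorem 13.6]{FR13}.) If $n \ge 2K$, there is a system of at most $CK\ln(en/K)$ buckets in which every label lies in exactly $T$ buckets, where $1 \le T \le C \ln (en/K)$, and
\begin{equation}\label{eq:exp}
|\Gamma(W)| \ge \tfrac{15}{16}\, T |W| \qquad \text{whenever } |W| \le 2K .
\end{equation}
\end{theorem}

The following consequence of Theorem~\ref{thm:kgg} is standard.

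\begin{lemma}\label{lem:tail}
Suppose $A$ contains a row of ones and the rows of $G_\kappa$. If $x \ge 0$, $h \in \N(A)$, $x+h \ge 0$ and $|V| \le \kappa/16$, then $\nm{h}_2 \le 4\, x(V^c)/\sqrt{\kappa}$.
\end{lemma}

\begin{proof}
The entries of $h$ sum to zero, and $h_y^- \le x_y$. Therefore
\[
\nm{h}_1 = 2 \sum_y h_y^- \le 2 \sqrt{|V|}\, \nm{h}_2 + 2 x(V^c) \le \tfrac12 \nm{h}_1 + 2 x(V^c) .
\]
So $\nm{h}_1 \le 4x(V^c)$, and Theorem~\ref{thm:kgg} completes the proof.
\end{proof}

\subsection{A Bound Using Ordinary Compressed Sensing}

These tools already give the right order for fixed $\theta$, and in particular for the Hamming loss.

\begin{theorem}\label{thm:quad}
Let $0 < \epsilon \le 1$ and $\kappa = 256\, s/(\epsilon\theta)^2$, and let $A$ consist of $G_\kappa$ and a row of ones. Then $L_A$ embeds $\ell$ and has excess risk constant $1+\epsilon$.
\end{theorem}

\begin{proof}
For $u \in U$, let $x = \psi(u)$ be the point of least Euclidean norm in $\X$ with $Ax = u$. Fix $P$ and let $E = \ell(x,P) - \ell^*(P)$. The set $V = \{ w : q_w > 1/2\}$ has at most $2k \le \kappa/16$ elements, and Lemma~\ref{lem:gap} gives $E \ge \theta\, x(V^c)/2$. If $x' \in \X$ and $Ax' = u$, then Lemma~\ref{lem:tail} gives
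\[
x'(Y) - x(Y) \le \sqrt{s}\, \nm{x'-x}_2 \le \epsilon \theta\, x(V^c)/4 \le \epsilon E/2 .
\]
Also $\nm{x'}_1 = \nm{x}_1$. Hence $L_A(u,P) - \ell^*(P) \ge (1-\epsilon/2) E \ge E/(1+\epsilon) \ge 0$. Together with \eqref{eq:easy} and Theorem~\ref{thm:ffw}, this proves both claims.
\end{proof}

\subsection{Antipodal Sets: A Review}

A finite set in $\R^d$ is \textbf{antipodal of rank $r$} if, for any $r+1$ of its points, some affine map sends the whole set into an $r$-dimensional simplex and sends those points onto its vertices. Let $a(d,r)$ be the largest size of such a set. Danzer and Gr\"unbaum \cite{DG62} proved that $a(d,1) = 2^d$. Nasz\'odi, Szil\'agyi and Weiner \cite{NSW23} posed the problem for higher rank, and adapted the volume argument of \cite{DG62} to show that
\begin{equation}\label{eq:nsw}
a(d,r) \le r \Big( \frac{r+1}{r} \Big)^d \le r\, e^{d/r} .
\end{equation}
Their lower bounds come from perfect hash families; with random families, that approach gives an exponent of order $d/r^3$. The same quantity governs the capacity of the associative memories studied in \cite{LGA23}. The matrices that we need turn out to have antipodal columns.

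\section{The Joint Null Space Property}\label{sec:jnsp}

The usual null space property says that a single null vector cannot be concentrated on a small set. In \eqref{eq:sur}, every outcome chooses its own perturbation. We therefore allow a different null vector for each coordinate.

\begin{definition}\label{def:jnsp}
A matrix $A$ that contains a row of ones has the \textbf{joint null space property (JNSP)} of order $K$ if the following holds. For every $x \in \R^n_+$, every $S \subseteq [n]$ with $|S| \le K$, and all vectors $h^w \in \N(A)$, $w \in S$, with $x + h^w \ge 0$, we have
\begin{equation}\label{eq:jnsp}
\sum_{w \in S} h^w_w \le x(S^c) .
\end{equation}
\end{definition}

In words, suppose each of $K$ labels claims the largest mass that is consistent with the measurements $Ax$. Then the claims add up to at most the total mass $\nm{x}_1$.

\begin{theorem}\label{thm:red}
Let $0 < \epsilon \le 1$ and $m = \lceil (1+1/\epsilon) k \rceil$. If $A$ has the JNSP of order $K = m + \lceil k \rceil$, then $L_A$ embeds $\ell$ and has excess risk constant $1+\epsilon$.
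\end{theorem}

\begin{proof}
Fix $u \in U$. All $x \in \X$ with $Ax = u$ have the same mass $\sigma \le b$. Define
\[
\beta_w := \max \{ x_w : x \in \X ,\ Ax = u \} \in [0,1] .
\]
Fix one such $x$, and apply \eqref{eq:jnsp} with $x + h^w$ equal to a maximizer for $w$. This gives $\beta(S) \le \sigma$ whenever $|S| \le K$. Taking convex combinations,
\begin{equation}\label{eq:frac}
\IP{z}{\beta} \le \sigma \qquad \text{for all } z \in [0,1]^n \text{ with } \nm{z}_1 \le K .
\end{equation}
By definition, $L_A(u,Y) \ge \theta\sigma + |Y| - \beta(Y)$. So for every $P$, Lemma~\ref{lem:gap} and \eqref{eq:frac} give
\begin{equation}\label{eq:low}
L_A(u,P) - \ell^*(P) \ge \Delta(\sigma,\beta) \ge \mu (\sigma - \IP{q}{\beta}) \ge 0 .
\end{equation}
In view of \eqref{eq:easy}, the Bayes risks agree, and $L_A$ embeds $\ell$.

Next we define the link. Let $Z$ index the $m$ largest entries of $\beta$, with $Z = [n]$ if $n \le m$. Let $\pi = \psi(u)$ agree with $\beta$ on $Z$ and vanish elsewhere. Then $\nm{\pi}_1 \le \sigma$, so $\pi \in \X$. Let $\beta_*$ be the largest entry of $\beta$ outside $Z$, or $0$ if there is none. The excess risk of $\pi$ is
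\[
\Delta(\nm{\pi}_1,\pi) = \Delta(\sigma,\beta) - \theta(\sigma - \nm{\pi}_1) + \sum_{w \notin Z} p_w \beta_w \le \Delta(\sigma,\beta) + s \beta_* .
\]
Apply \eqref{eq:frac} to the vector that equals $1$ on $Z$ and $q$ elsewhere. This yields
\[
\sigma - \IP{q}{\beta} \ge \sum_{w \in Z} (1-q_w) \beta_w \ge (m-k)\beta_* \ge k \beta_*/\epsilon .
\]
Since $\mu k \ge s$, it follows from \eqref{eq:low} that $s\beta_* \le \epsilon\, \Delta(\sigma,\beta)$. So the excess risk of $\pi$ is at most $(1+\epsilon)\Delta(\sigma,\beta)$, and \eqref{eq:low} gives \eqref{eq:excess}.
\end{proof}

\textbf{Remarks:}
\begin{itemize}
\item The surrogate is evaluated by one linear program and the link by $n$ linear programs. The same matrix serves for all $s$, $b$ and $\theta$ with a given ratio $s/\theta$.
\item If $b=n$, the excess risk is a sum over labels. Rounding each $\pi_w$ to the nearer of $0$ and $1$ at most doubles each term. This gives a deterministic link with constant $2(1+\epsilon)$.
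\end{itemize}

The simplest way to obtain \eqref{eq:jnsp} is to bound each term separately, as illustrated next.

\begin{example}\label{ex:overlap}
Suppose a binary matrix has $T$ ones in each column, any two columns share at most $\lambda \ge 1$ ones, and $T \ge (2K-1)\lambda$. Each $w \in S$ then lies in at least $K\lambda$ rows that contain no other label of $S$. Averaging these rows gives
\[
h^w_w \le \frac 1K \sum_{y \notin S} (h^w_y)^- \le \frac{x(S^c)}{K} .
\]
So the matrix, with a row of ones added, has the JNSP of order $K$. Lotfi and Vidyasagar \cite{LV18} derive the robust null space property from this kind of hypothesis, and show that array code matrices, which have girth six, nearly attain a lower bound on the number of rows. Those matrices have $\lambda = 1$ and size $T\nu \times \nu^2$ for a prime $\nu > T$. They give an explicit embedding of dimension $O(k \max\{k,\sqrt n\})$.
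\end{example}

No termwise argument of this kind can give a linear bound. Indeed, suppose $\nm{h}_\infty \le \nm{h}_1/K$ on $\N(A)$, where $K \ge 2$. By duality, some matrix of rank at most $d$ is entrywise within $1/K$ of the identity, and this forces $d = \Omega(\min\{n,K^2\})$ \cite{Alon09}. In our constructions, single terms of \eqref{eq:jnsp} may be much larger than $x(S^c)/K$, and only their sum is controlled.

\section{Lower Bounds on the Embedding Dimension}\label{sec:lower}

The following bound applies to every embedding, whether or not it has the form \eqref{eq:sur}. It combines the volume argument of \cite{DG62,NSW23} with an entropy estimate that accounts for outcomes with several labels.

\begin{theorem}\label{thm:lower}
For all $s$, $b$, $n$ and $\theta \le 1/2$,
\[
\edim(\ell) \ge \frac k9 \ln \frac{n}{32k} .
\]
\end{theorem}

\begin{proof}
We may assume $n > 32k$. Choose $s$ disjoint groups of $N = \lfloor n/s \rfloor$ labels each, and ignore the other labels. Then $\theta N \ge n/(2k) > 16$. Call a set a \emph{transversal} if it has one label from each group.

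Suppose $L$ embeds $\ell$ in $\R^d$. If $Y$ is a uniform transversal through a given label $w$, then $\{w\}$ is the only optimal report, because $1/N < \theta < 1$. Hence $\{w\}$ belongs to every representative set, and there is a point $u_w$ with
\[
L(u_w,Y) = \theta + s - \mathbf{1}\{ w \in Y \} \qquad \text{for every transversal } Y .
\]
Let $\Pi$ be the convex hull of these points and let $\lambda = 3\theta/2 \le 3/4$. For each transversal $Y$, put
\[
\Pi_Y := \frac{\lambda}{s} \sum_{w \in Y} u_w + (1-\lambda) \Pi \subseteq \Pi .
\]
By convexity, for any transversals $Y$ and $Y'$,
\begin{equation}\label{eq:hom}
L(u,Y') \le \theta + s - \lambda |Y \cap Y'|/s \qquad \text{for all } u \in \Pi_Y .
\end{equation}
In the affine hull of $\Pi$, each $\Pi_Y$ has at least a fraction $(1-\lambda)^d$ of the volume of $\Pi$. So some point $u$ lies in $\Pi_Y$ for at least $(1-\lambda)^d N^s$ transversals. Let $Y$ be uniform over these transversals. Since $-\ln(1-\lambda) \le 2\lambda$ for $\lambda \le 3/4$, its entropy satisfies
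\begin{equation}\label{eq:ent}
\Ent(Y) \ge s \ln N - 3\theta d .
\end{equation}

Call a label \emph{heavy} if it lies in $Y$ with probability greater than $\theta/2$, and let $\eta s$ be the expected number of heavy labels in $Y$. Form $Y'$ by replacing each heavy label of $Y$ by a uniform label from the same group. Every label lies in $Y'$ with probability at most $\theta/2 + 1/N < \theta$. So the empty report is optimal for the law of $Y'$, and the Bayes risk is $s$. The Bayes risks of $L$ and $\ell$ agree, so \eqref{eq:hom} gives
\[
s \le \mathbb{E}\, L(u,Y') \le \theta + s - \lambda (1-\eta) .
\]
Thus $\eta \ge 1/3$.

Each group contains at most $2/\theta$ heavy labels. Describe the label of $Y$ in each group by first saying whether it is heavy. By subadditivity of entropy,
\[
\Ent(Y) \le s \Big[ \ln 2 + \eta \ln \frac 2\theta + (1-\eta) \ln N \Big] \le s \ln N - \frac s3 \ln \frac{\theta N}{16} .
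\]
Comparing this with \eqref{eq:ent} gives $d \ge (k/9) \ln (\theta N/16) \ge (k/9)\ln(n/(32k))$.
\end{proof}

\section{Construction of Nearly Optimal Binary Matrices}\label{sec:binary}

For a null vector of a binary matrix, the magnitude of each entry is at most the sum of the magnitudes of the other entries in any row that contains it. This local inequality links compressed sensing to the decoding of parity check codes \cite{DSV12}. It is useful here because it is preserved by the coordinatewise maximum of many null vectors. However, Definition~\ref{def:jnsp} controls only the \emph{negative} parts of the vectors $h^w$. Their positive parts may have disjoint supports, in which case taking the maximum costs a factor $K$.

We therefore enlarge the matrix so that a local inequality holds with only negative parts on the right side. To do this we attach a short error-correcting code to each bucket. Such codes are used in sparse recovery to identify an isolated coordinate \cite{GLPS12}.

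\begin{theorem}\label{thm:binary}
For all $n \ge 2K$, there is a binary matrix with $n$ columns and at most $C K \ln^2(en/K)$ rows that has the JNSP of order $K$.
\end{theorem}

Start from the buckets of Theorem~\ref{thm:exp}. Split each bucket into as few parts as possible of size at most $\lceil n/K \rceil$. This adds at most $KT$ buckets and preserves \eqref{eq:exp}. By the Gilbert--Varshamov bound, there are $\lceil n/K\rceil$ binary words of length $l = O(\ln(en/K))$ whose pairwise Hamming distances are at least $l/4$. In each bucket $Q$, assign distinct words $c^Q_y$ to the labels $y \in Q$.

The matrix $A$ has a row of ones, and $l+1$ further rows for each bucket $Q$. One of them is the indicator of $Q$. For $i \in [l]$, another has the $i$-th bit of $c^Q_y$ in column $y \in Q$, and zeros outside $Q$. The number of rows is as claimed.

\begin{lemma}\label{lem:local}
If $h \in \N(A)$ and $v$ lies in the bucket $Q$, then $|h_v| \le 3 \sum_{y \in Q \setminus \{v\}} h_y^-$.
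\end{lemma}

\begin{proof}
The indicator row gives $h_v = -\sum_{y \in Q \setminus\{v\}} h_y \le \sum_{y \in Q\setminus\{v\}} h_y^-$. For the other direction, define
\[
f(y) = \frac 4l \operatorname{dist}(c^Q_y, c^Q_v) - 1 \quad (y \in Q), \qquad f(y) = 0 \quad (y \notin Q) .
\]
The Hamming distance to a fixed word is an affine function of the bits, so $f$ lies in the row space of $A$. Also $f(v) = -1$, and $0 \le f(y) \le 3$ for $y \ne v$. Hence $h_v = \sum_{y \in Q \setminus\{v\}} f(y) h_y \ge -3 \sum_{y \in Q\setminus\{v\}} h_y^-$.
\end{proof}

The next lemma is the expander argument of \cite{BGIKS08}, applied to a vector that satisfies only the local inequalities.

\begin{lemma}\label{lem:flat}
Suppose $z \in \R^n_+$ satisfies $z_v \le 3\, z(Q \setminus \{v\})$ for every bucket $Q$ and every $v \in Q$. Then $z(S) \le z(S^c)$ whenever $|S| \le K$.
\end{lemma}

\begin{proof}
Renumber the labels so that $z_1 \ge \cdots \ge z_n$, and cut them into consecutive blocks $S_0, S_1, \ldots$ of size $K$, the last possibly smaller. It suffices to show that $z(S_0) \le \nm{z}_1/2$. We add the local inequalities over all $Q \in \Gamma(S_0)$, taking $v$ to be the first label of $Q$.

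Let $n_v$ be the number of buckets whose first label is $v$. By \eqref{eq:exp}, $n_1 + \cdots + n_i \ge \frac{15}{16} Ti$ for $i \le K$. Summation by parts shows that the left sides add up to
\[
\sum_{v \in S_0} n_v z_v \ge \tfrac{15}{16}\, T z(S_0) .
\]
Consequently the labels of $S_0$ contribute $\sum_{v \in S_0}(T-n_v)z_v \le \frac{1}{16} T z(S_0)$ to the sum of the terms $z(Q \setminus\{v\})$.

For $j \ge 1$, the number of incidences between $S_j$ and the buckets in $\Gamma(S_0)$ is at most
\[
T|S_j| - \big( |\Gamma(S_0 \cup S_j)| - |\Gamma(S_0)| \big) \le \tfrac{1}{16}\, T (K + |S_j|) \le TK/8 .
\]
Each entry in $S_j$ is at most $z(S_{j-1})/K$. So the later blocks contribute at most $T \nm{z}_1/8$ in all. We conclude that
\[
\tfrac{15}{16}\, z(S_0) \le \tfrac{3}{16}\, z(S_0) + \tfrac38 \nm{z}_1 ,
\]
which is the required bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
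Let $x$, $S$ and $h^w$ be as in Definition~\ref{def:jnsp}, with $S$ nonempty. Put
\[
z_y = \max_{w \in S} |h^w_y| \quad (y \in S), \qquad z_y = \max_{w \in S} (h^w_y)^- \quad (y \notin S) .
\]
Then $(h^w_y)^- \le z_y$ for all $w$ and $y$. By Lemma~\ref{lem:local}, $|h^w_v| \le 3 z(Q \setminus\{v\})$ for all $w \in S$, all buckets $Q$ and all $v \in Q$. Taking the maximum over $w$ shows that Lemma~\ref{lem:flat} applies to $z$. Since $z_y \le x_y$ for $y \notin S$,
\[
\sum_{w \in S} h^w_w \le z(S) \le z(S^c) \le x(S^c) . \qedhere
\]
\end{proof}

\section{A Sharper Construction for Large Label Spaces}\label{sec:large}

For fixed $K$ and growing $n$, the bound of Theorem~\ref{thm:binary} has one factor $\ln n$ too many. In this section we replace that factor by $\ln\ln K$.

\begin{theorem}\label{thm:large}
For every $K$ there is an $n_0(K)$ such that, for all $n \ge n_0(K)$, some matrix with $n$ columns and at most $C K \ln\ln(8K) \ln n$ rows has the JNSP of order $K$.
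\end{theorem}

The matrix consists of hash tables at several levels. Each level has half as many buckets per hash function as the previous one, and roughly twice as many hash functions. A label is handled at the first level where it has few unusual collisions. Each postponement doubles its error, but an entropy bound shows that few labels can be postponed for long. The errors that remain are absorbed by Lemma~\ref{lem:tail}.

We need one fact about the relative entropy $D(\cdot\,\Vert\,\cdot)$.

\begin{lemma}\label{lem:kl}
Let $P$ and $P'$ be distributions on a finite set. Let $F_1,\ldots,F_m$ be disjoint events with $P'(F_i) \le \xi$, and write $\gamma_i = P(F_i)$. Then
\[
\sum_i \gamma_i \big( \ln(\gamma_i/\xi) - 1 \big)^+ \le D(P \Vert P') \qquad \text{and} \qquad \sum_i \gamma_i \le 8m\xi + D(P\Vert P') .
\]
\end{lemma}

\begin{proof}
Complete the events to a partition. By data processing, $D(P\Vert P')$ is at least the sum over its cells $F$ of $P(F) \ln (P(F)/P'(F)) - P(F) + P'(F)$. Every term is nonnegative, and the term for $F_i$ is at least $\gamma_i (\ln(\gamma_i/\xi) - 1)$. This proves the first inequality. The second follows because $\ln 8 - 1 > 1$.
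\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
We may assume that $K$ is a power of two.

\medskip\noindent\textbf{Step 1: The matrix.} For $j = 0,\ldots,J$, where $2^J = 2K$, set
\[
B_j = \frac{2048\,K}{2^j} , \qquad \tau_j = \frac{256 \cdot 2^j}{j+1} \ge 256 , \qquad T_j = \lceil \tau_j \ln n \rceil .
\]
Level $j$ consists of $T_j$ independent uniformly random functions $f_{j,i} : [n] \to [B_j]$. The matrix $A$ contains the indicators of all the sets $f_{j,i}^{-1}(a)$, a row of ones, and the rows of $G_\kappa$ with $\kappa = 2B_0$. Its number of rows is
\[
O(K \ln n) \cdot \sum_{j=0}^J \frac{1}{j+1} = O\big(K \ln\ln(8K) \ln n\big) .
\]

Once the functions are fixed, we describe level $j$ by the random variables $X_y = f_{j,I}(y)$, $y \in [n]$, where $I$ is uniform on $[T_j]$. For a set $W$ of labels, define
\[
D_j(W) = |W| \ln B_j - \Ent(X_W) , \qquad \Phi(W) = \sum_j \tau_j D_j(W) .
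\]
Thus $D_j(W)$ is the relative entropy of an empirical distribution with respect to the uniform one. For $y \notin W$, write
\[
D_j(y \mid W) = D_j(W \cup\{y\}) - D_j(W) = \ln B_j - \Ent(X_y \mid X_W) .
\]
This is the relative entropy of the law of $(X_W,X_y)$ with respect to the law in which $X_y$ is replaced by an independent uniform variable. It is nonnegative, and it does not decrease when $W$ grows.

We use the method of types \cite[Section 11.1]{CT06}. For fixed $W$, a given list of empirical distributions, one for each level, occurs with probability at most $\exp(-\sum_j T_j D_j(W)) \le n^{-\Phi(W)}$. If $|W| \le 2K$, the number of lists is at most $\prod_j (T_j+1)^{B_j^{2K}}$, which is $n^{o(1)}$ for fixed $K$. Hence $\Phi(W) > 2|W|$ has probability at most $n^{-2|W|+o(1)}$. By a union bound, for large $n$ we can fix the functions so that
\begin{equation}\label{eq:budget}
\Phi(W) \le 2|W| \qquad \text{whenever } |W| \le 2K .
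\end{equation}
From now on, probabilities refer only to the index $I$.

\medskip\noindent\textbf{Step 2: Enlarging $S$.} Let $x$, $S$ and $h^w$ be as in Definition~\ref{def:jnsp}. Starting from $S$, keep adding labels one at a time as long as some label raises $\Phi$ by more than $4$. After $K$ additions we would have $\Phi > 4K$ on a set of size at most $2K$, contrary to \eqref{eq:budget}. So the process stops at a set $V \supseteq S$ with
\begin{equation}\label{eq:closed}
|V| \le 2K , \qquad \Phi(V) \le 4K , \qquad \sum_j D_j(y \mid V) \le \frac{4}{256} \quad \text{for all } y \notin V .
\end{equation}
Put $t = x(V^c) \le x(S^c)$. By Lemma~\ref{lem:tail},
\begin{equation}\label{eq:l2}
\nm{h^w}_2 \le 4t/\sqrt{2B_0} \qquad \text{for all } w \in S .
\end{equation}

\medskip\noindent\textbf{Step 3: Assigning labels to levels.} Let $W_0 = S$. Given $W_j$, work at level $j$. For $w \in W_j$, let $E_w$ be the event that $X_w$ differs from $X_{w'}$ for all other $w' \in W_j$. Define
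\[
\gamma_{wy} = \Pr(E_w,\ X_y = X_w) \quad (y \notin W_j), \qquad
\chi_w = \sum_{v \in V \setminus W_j} \gamma_{wv} \big( \ln (B_j \gamma_{wv}) - 1 \big)^+ .
\]
We say that $w$ is \emph{settled at level $j$} if $\Pr(E_w) \ge 3/4$ and $\chi_w \le (j+1)/16$. The other labels of $W_j$ form $W_{j+1}$. With $a_j = 2^j |W_j|$, we claim that
\begin{equation}\label{eq:sum}
a_0 + \cdots + a_j \le 2K \qquad \text{for } 0 \le j \le J+1 .
\end{equation}

This is clear for $j=0$. Suppose it holds up to some $j \le J$, so that $|W_j|/B_j = a_j/B_0 \le 1/1024$. Order $W_j$ arbitrarily. The number of labels that share their value with another label is at most twice the number that repeat the value of an earlier label. Apply Lemma~\ref{lem:kl} separately to each event that a label repeats an earlier value, with $\xi = |W_j|/B_j$. By the chain rule the relative entropies add up to $D_j(W_j)$, which is at most $2|W_j|/256$ by \eqref{eq:budget}. Hence
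\[
\sum_{w \in W_j} \Pr(E_w^c) \le \frac{16|W_j|^2}{B_j} + 2 D_j(W_j) \le \frac{|W_j|}{32} .
\]
So at most $|W_j|/8$ labels fail the first condition.

For fixed $y \notin W_j$, the events $E_w \cap \{X_y = X_w\}$, $w \in W_j$, are disjoint. Each has probability at most $1/B_j$ when $X_y$ is replaced by an independent uniform variable. Lemma~\ref{lem:kl} therefore gives
\begin{equation}\label{eq:coll}
\sum_{w \in W_j} \gamma_{wy} \le \frac{8|W_j|}{B_j} + D_j(y \mid W_j) ,
\end{equation}
and also
\[
\sum_{w \in W_j} \chi_w \le \sum_{v \in V\setminus W_j} D_j(v \mid W_j) \le D_j(V) .
\]
The last step uses the chain rule and the monotonicity of $D_j(v \mid \cdot)$. So at most $16 D_j(V)/(j+1)$ labels fail the second condition. Multiplying the two counts by $2^{j+1}$, we get
\[
a_{j+1} \le \tfrac14 a_j + \tfrac18 \tau_j D_j(V) .
\]
The same inequality holds at all earlier levels. Adding these inequalities gives
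\[
a_0 + \cdots + a_{j+1} \le K + \tfrac14 \cdot 2K + \tfrac18 \Phi(V) \le 2K ,
\]
which proves \eqref{eq:sum}. In particular $|W_{J+1}| \le 1/2$, so every label of $S$ is settled at some level.

\medskip\noindent\textbf{Step 4: The error of one label.} Let $w$ be settled at level $j$. Call $v \in V \setminus W_j$ a \emph{rival} of $w$ if $\gamma_{wv} > e^{2+j/4}/B_j$. A rival contributes at least $\gamma_{wv}(j+1)/4$ to $\chi_w$, so the numbers $\gamma_{wv}$ of the rivals add up to at most $1/4$. Let $F_w$ be the event that $E_w$ occurs and no rival has the value $X_w$. Then $\Pr(F_w) \ge 1/2$. Define
\[
g_w(y) := \Pr(X_y = X_w \mid F_w) , \qquad y \in [n] .
\]
This vector is an average of rows of $A$, so $\IP{g_w}{h^w} = 0$. It equals $1$ at $w$, and vanishes on the rest of $W_j$ and on the rivals of $w$. For $y \notin W_j$, it satisfies $0 \le g_w(y) \le 2\gamma_{wy}$.

Split the labels $v \in V \setminus W_j$ that are not rivals according to whether $\gamma_{wv} \le 8/B_j$. Each of those with $\gamma_{wv} > 8/B_j$ contributes at least $\gamma_{wv}$ to $\chi_w$. Summing over the non-rivals,
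\[
\sum_v \gamma_{wv}^2 \le 2K \cdot \frac{64}{B_j^2} + \frac{e^{2+j/4}}{B_j} \cdot \frac{j+1}{16} \le \frac{128K}{B_j^2} + \frac{2^j}{B_j} \le \frac{2B_0}{B_j^2} .
\]
Here we used $e^{2+j/4}(j+1)/16 \le 2^j$, which holds for all $j \ge 0$. By the Cauchy--Schwarz inequality and \eqref{eq:l2},
\begin{equation}\label{eq:one}
h^w_w = -\sum_{v \in V \setminus\{w\}} g_w(v) h^w_v - \sum_{y \notin V} g_w(y) h^w_y \le \frac{8t}{B_j} + \sum_{y \notin V} g_w(y)\, x_y .
\end{equation}

\medskip\noindent\textbf{Step 5: Adding the errors.} By \eqref{eq:sum}, $\sum_j |W_j|/B_j \le 1/1024$. For $y \notin V$, the bounds \eqref{eq:coll} and \eqref{eq:closed} give
\[
\sum_{w \in S} g_w(y) \le \sum_j \Big( \frac{16|W_j|}{B_j} + 2 D_j(y \mid V) \Big) \le \frac{1}{64} + \frac{1}{32} .
\]
Summing \eqref{eq:one} over $w \in S$, we obtain
\[
\sum_{w \in S} h^w_w \le \Big( \frac{1}{128} + \frac{1}{64} + \frac{1}{32} \Big) t \le x(S^c) . \qedhere
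\]
\end{proof}

We can now state the main result of the paper.

\begin{theorem}\label{thm:main}
Let $0 < \theta \le 1/2$, $k = s/\theta$, $n \ge 64k$ and $1 \le b \le n$.
\begin{enumerate}
\item The bounds \eqref{eq:main} hold. In particular, the Hamming loss with at most $s$ correct labels has embedding dimension $\Theta(s \ln(n/s))$.
\item If $n$ is large enough in terms of $k$, then $c\,k \ln n \le \edim(\ell) \le C k \ln\ln(8k) \ln n$.
\item For every $\epsilon \in (0,1]$, some polyhedral surrogate of dimension at most $C (k/\epsilon) \ln^2(n/k)$ embeds $\ell$ and has excess risk constant $1+\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower}. Theorem~\ref{thm:red} requires the JNSP of an order $K$ with $k \le K = O(k/\epsilon)$. If $n \ge 2K$, Theorem~\ref{thm:binary} supplies it. Otherwise the identity matrix with a row of ones does. This proves Item 3, and with $\epsilon = 1$ it gives the term $\ln(n/k)$ in the minimum in \eqref{eq:main}. The term $1/\theta$ comes from Theorem~\ref{thm:quad}. Using Theorem~\ref{thm:large} in place of Theorem~\ref{thm:binary} gives Item 2.
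\end{proof}

The same matrices show that the exponent in \eqref{eq:nsw} is nearly sharp.

\begin{corollary}\label{cor:anti}
For every $r \ge 1$ and all $d$ large enough in terms of $r$,
\[
a(d,r) \ge \exp \Big( \frac{c\, d}{r \ln\ln(8r)} \Big) .
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:large}, it is enough to show that the columns $A_y$ of a matrix with the JNSP of order $r+1$ are distinct and antipodal of rank $r$. Let $|S| = r+1$. Consider the linear program that maximizes $\sum_{w \in S} x^w_w$ over probability vectors $x^w$ and a free vector $u$, subject to $Ax^w = u$ for all $w \in S$. It is feasible, and its value is at most $1$ by \eqref{eq:jnsp}. By duality, there are vectors $\zeta_w$ with $\sum_w \zeta_w = 0$ and numbers $c_w$ with $\sum_w c_w \le 1$ such that
\[
c_w + \IP{\zeta_w}{A_y} \ge \mathbf{1}\{y = w\} \qquad \text{for all } w \in S ,\ y \in [n] .
\]
Summing over $w$ at any $y \in S$ shows that $\sum_w c_w = 1$, and that equality holds whenever $y \in S$. So the affine map $u \mapsto (c_w + \IP{\zeta_w}{u})_{w \in S}$ sends every column into the probability simplex, and sends the columns in $S$ onto its vertices. In particular, these columns are distinct.
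\end{proof}

\section{Discussion}\label{sec:disc}

We have shown that the embedding dimension of the loss \eqref{eq:loss} is linear in $k = s/\theta$, up to logarithmic factors. For abstention, this quantifies the suspicion of \cite{RTA18} that costs above $1/2$ are harder: the dimension of an embedding grows like $1/(1-\alpha)$. The compression needs no assumption on the noise or on the sparsity of the conditional probabilities. Its effect on the excess risk bound is a factor $1+\epsilon$.

The order of the dimension is determined exactly when $\theta$ is bounded away from zero, for every $s$. For small $\theta$ a gap remains. It is at most a factor $O(\ln(n/k))$ in general, and $O(\ln\ln k)$ for large $n$. We do not know whether either factor is necessary. The threshold $n_0$ in Theorem~\ref{thm:large} comes from the method of types and is very large, so that theorem should be read as a statement about growth rates. Theorem~\ref{thm:binary} has no such restriction.

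Two further limits should be noted. Theorem~\ref{thm:lower} concerns embeddings, and says nothing about calibrated convex surrogates whose Bayes risk differs from that of the target. Also, our surrogates reduce the number of functions to be learned, but evaluating one still requires a linear program in $n$ variables. It would be useful to obtain the same guarantees with a loss and a link that can be computed in time polynomial in $k$ and $\ln n$.

\end{document}
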